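# A compactness proof of linear convergence for a modified limited memory BFGS method

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives a short proof of the convergence theorem of Biglari and Ebadian for their modified limited memory BFGS method. The theorem asserts R-linear convergence under the Wolfe conditions when the objective function is twice continuously differentiable, its Hessian is bounded and uniformly positive definite on a convex initial level set, and the initial matrices are positive definite and bounded together with their inverses. Earlier proofs estimate how each update changes the trace and determinant of the matrix, or its norm and that of its inverse. The present proof needs no such estimate. It uses only that the update is continuous, is independent of the scale of the correction pair, and preserves positive definiteness.

**Keywords** Unconstrained optimization · Limited memory quasi-Newton method · Modified secant equation · Compactness · R-linear convergence

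**Mathematics Subject Classification** 90C06 · 90C53

## 1 Introduction

In this paper we simplify the convergence analysis of a limited memory BFGS (LBFGS) method for the problem

$$\min f(x),\qquad x\in\mathbb R^n,$$

where $f$ is twice continuously differentiable and uniformly convex in the sense of Assumption 1 below. The method, due to Biglari and Ebadian [1], rescales each gradient difference by a factor derived from a fourth order model of $f$. Their main theorem gives R-linear convergence for Wolfe steps and uniformly bounded, uniformly positive definite initial matrices.

The difficulty in such a theorem is to keep the eigenvalues of the Hessian approximations away from zero and infinity. The proof in [1] follows Liu and Nocedal [5], who bound the trace from above and the determinant from below. This technique remains in use, see Li [4]. The simplest earlier argument known to us bounds the norms of the matrix and of its inverse, see Gower, Goldfarb and Richtárik [3, Lemma 1] and Mannel, Aggrawal and Modersitzki [6, Lemma 4.1]. In the form given in [6], it first shows that the update preserves positive definiteness. It then derives one recurrence from the direct update formula and another from the inverse formula, and solves both using bounds on $\|y\|^2/s^Ty$ and $\|s\|^2/s^Ty$ for the correction pairs $(s,y)$.

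Our contribution is the observation that one can stop after the first of these steps. Once the pairs are normalized, all the data of an update lie in a fixed compact set. The results of at most $m$ updates then form a compact set of positive definite matrices, and this is already the required bound. Both recurrences and the inverse formula disappear. Compactness is a routine tool and the scale invariance of the update is well known, but we have not seen them used in this way for LBFGS. The passage from eigenvalue bounds to a linear rate is standard [5,7,8], and we include it in full.

Section 2 recalls the update and verifies its three relevant properties. The theorem is proved in Sect. 3. Like the statement in [1], the proof gives only the existence of a convergence factor. Section 4, which is not needed for the theorem, supplies an explicit one. Section 5 concludes the paper.

## 2 The modified update and its properties

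Let $g$ and $G$ be the gradient and the Hessian of $f$. We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Euclidean unit sphere of $\mathbb R^n$ is denoted by $S$, and the set of symmetric positive definite $n\times n$ matrices by $\mathcal P$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite.

Fix $\eta\in(0,1)$. For $s_k^Ty_k>0$, the method of [1] replaces $y_k$ in the secant equation by $\beta_ky_k$, where

$$\beta_k=\max\left\{\eta,\ 1+\frac{\phi_k}{s_k^Ty_k}\right\},\qquad \phi_k=4(f_k-f_{k+1})+2(g_k+g_{k+1})^Ts_k. \tag{1}$$

The maximum expresses the safeguard [1, Eq. (11)]. The resulting update is

$$B\ \leftarrow\ B-\frac{Bs_ks_k^TB}{s_k^TBs_k}+\beta_k\frac{y_ky_k^T}{s_k^Ty_k}. \tag{2}$$

If $\beta_ky_k=As_k$ for some $A\in\mathcal P$, the right hand side of (2) equals $U(B,A,s_k)$, where

$$U(B,A,s)=B-\frac{Bss^TB}{s^TBs}+\frac{Ass^TA}{s^TAs},\qquad A,B\in\mathcal P,\quad s\neq0 .$$

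This map has three familiar properties:

(P1) $U$ is continuous;

(P2) $U(B,A,s)=U(B,A,s/\|s\|)$;

(P3) $U(B,A,s)\in\mathcal P$.

The first two are evident from the formula. For the third, let $z\ne0$ and $\tau=s^TBz/s^TBs$. Then

$$z^TU(B,A,s)z=(z-\tau s)^TB(z-\tau s)+\frac{(s^TAz)^2}{s^TAs}. \tag{3}$$

Both terms are nonnegative. The first is positive unless $z=\tau s$, and in that case the second equals $z^TAz>0$.

## 3 Convergence property

We now state Algorithm 1 of [1], indexing each initial matrix by the iteration in which it is used.

**Algorithm 1** (Modified LBFGS) Choose $x_0$, an integer $m>0$, $\eta\in(0,1)$ and $0<c_1<c_2<1$. For $k=0,1,\dots$, as long as $g_k\neq0$:

1. Choose $B_k^{(0)}\in\mathcal P$. Obtain $B_k$ from it by applying (2) with $(s_i,y_i,\beta_i)$ for $i=\max\{0,k-m\},\dots,k-1$ in turn.
2. Put $p_k=-B_k^{-1}g_k$ and $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k>0$ satisfies the Wolfe conditions

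$$f_{k+1}\le f_k+c_1\alpha_kg_k^Tp_k, \tag{4}$$

$$g_{k+1}^Tp_k\ge c_2\,g_k^Tp_k. \tag{5}$$

If the algorithm stops, we continue the sequence by repeating its last point. A steplength satisfying (4) and (5) exists whenever $f$ is continuously differentiable and bounded below and $g_k^Tp_k<0$ [7, Lemma 3.1]. This is the only result we quote, and it serves only to show that the algorithm is well defined.

**Assumption 1** *(a) The level set $\Omega=\{x:f(x)\le f(x_0)\}$ is convex.*

*(b) $f\in C^2(\mathbb R^n)$.*

*(c) For some constants $0<M_1\le M_2$, we have $M_1I\preceq G(x)\preceq M_2I$ at every $x\in\Omega$.*

**Theorem 1** (Biglari and Ebadian [1]) *Suppose that Assumption 1 holds and that the matrices $B_k^{(0)}\in\mathcal P$ and their inverses are uniformly bounded. Then $f$ has a unique minimizer $x^*$ on $\Omega$, the iterates of Algorithm 1 converge R-linearly to $x^*$, and for some $r\in[0,1)$,*

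$$f(x_k)-f(x^*)\le r^k\,\bigl(f(x_0)-f(x^*)\bigr),\qquad k\ge0. \tag{6}$$

*Proof* We begin with the usual consequences of Assumption 1. By Taylor's theorem,

$$f(x')\ge f(x)+g(x)^T(x'-x)+\tfrac12M_1\|x'-x\|^2,\qquad x,x'\in\Omega. \tag{7}$$

Taking $x=x_0$ shows that the closed set $\Omega$ is bounded. Hence $f$ has a minimizer $x^*$ on $\Omega$. It is also a minimizer on $\mathbb R^n$, so $g(x^*)=0$. Moreover,

$$\tfrac12M_1\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2M_1},\qquad x\in\Omega. \tag{8}$$

The left inequality is (7) with base point $x^*$, and it gives uniqueness. The right one follows by taking $x'=x^*$ in (7), whose right hand side is always at least $f(x)-\|g(x)\|^2/(2M_1)$.

*The matrices lie in a compact subset of $\mathcal P$.* Choose $0<a\le\eta M_1$ and $b\ge3M_2$ such that the compact set

$$K_0=\{A\in\mathcal P:\ aI\preceq A\preceq bI\} \tag{9}$$

contains all the initial matrices, and define

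$$K_{l+1}=U(K_l\times K_0\times S),\qquad K=K_0\cup\dots\cup K_m .$$

By (P1) and (P3), each $K_l$ is a compact subset of $\mathcal P$, and hence so is $K$. The positive continuous function $(B,z)\mapsto z^TBz$ therefore has a minimum $\lambda>0$ and a maximum $\Lambda$ on $K\times S$. Thus

$$\lambda I\preceq B\preceq\Lambda I,\qquad B\in K. \tag{10}$$

We check by induction that $B_k\in K$. Suppose that $x_0,\dots,x_k\in\Omega$ and that $s_i\ne0$ for $i<k$, as is the case for $k=0$. For $i<k$ we have

$$y_i=\bar G_is_i,\qquad \bar G_i=\int_0^1G(x_i+ts_i)\,dt,\qquad M_1I\preceq\bar G_i\preceq M_2I, \tag{11}$$

so $s_i^Ty_i>0$. By (7), $f_i-f_{i+1}\le-g_i^Ts_i$. Hence (1) gives $\phi_i\le2s_i^Ty_i$ and $\eta\le\beta_i\le3$, so that $\beta_i\bar G_i\in K_0$. By (P2), the update with the $i$th pair is

$$B\leftarrow U\bigl(B,\ \beta_i\bar G_i,\ s_i/\|s_i\|\bigr),$$

which maps $K_l$ into $K_{l+1}$. At most $m$ updates are applied to $B_k^{(0)}\in K_0$, so $B_k\in K$. If $g_k\neq0$, it follows that $g_k^Tp_k<0$. A Wolfe step therefore exists, $s_k\neq0$, and $x_{k+1}\in\Omega$ by (4). This completes the induction.

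*Each step removes a fixed fraction of the error.* If $g_k=0$, then $x_k=x^*$ by (8). Otherwise (10), (5) and (11) give

$$(1-c_2)\lambda\|p_k\|^2\le(1-c_2)\,p_k^TB_kp_k=(c_2-1)\,g_k^Tp_k\le y_k^Tp_k\le\alpha_kM_2\|p_k\|^2 .$$

Thus $\alpha_k\ge(1-c_2)\lambda/M_2$. From (4), (10) and (8) we obtain

$$f_k-f_{k+1}\ge c_1\alpha_k\,g_k^TB_k^{-1}g_k\ge\frac{c_1(1-c_2)\lambda}{M_2\Lambda}\|g_k\|^2\ge(1-r)\bigl(f_k-f(x^*)\bigr),$$

where

$$r=1-2c_1(1-c_2)\frac{M_1\lambda}{M_2\Lambda}. \tag{12}$$

Since $0<2c_1(1-c_2)<2c_1(1-c_1)\le\frac12$, we have $0<r<1$. Therefore $f_{k+1}-f(x^*)\le r\,(f_k-f(x^*))$ for all $k$, which proves (6). Finally, (6) and (8) give

$$\|x_k-x^*\|\le r^{k/2}\bigl[2(f_0-f(x^*))/M_1\bigr]^{1/2}. \qquad\square$$

*Remark* The proof uses the formula for $U$ only through (P1)–(P3). Theorem 1 therefore remains true if the BFGS formula, applied to the pairs $(s_i,\beta_iy_i)$, is replaced by any update with these three properties. One example is the DFP update. Its quadratic form is (3) with $\tau=s^TAz/s^TAs$, so the verification of (P3) is unchanged.

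## 4 An explicit convergence factor

The argument above does not show how $r$ depends on the data. If a value is wanted, it can be obtained from (3). The lower bound below rests on the fact that the update preserves the inequality $B\succeq\theta A$ when $0<\theta\le1$. This fact is due to Fletcher [2], and our verification is essentially that of Rodomanov and Nesterov [9, Lemma 2.1].

**Proposition 1** *Under the hypotheses of Theorem 1, let $a$ and $b$ be chosen as for (9), and put $\kappa=b/a$. Then (6) holds with*

$$r=1-\frac{2c_1(1-c_2)M_1}{(m+1)\,M_2\,\kappa^{m+1}} .$$

*Proof* We show by induction on $l$ that every $B\in K_l$ satisfies

$$a\kappa^{-l}I\preceq B\preceq(l+1)\,bI. \tag{13}$$

This holds for $l=0$. Let $B$ satisfy (13), and let $A\in K_0$ and $s\in S$. The number $\tau$ in (3) minimizes the first term there, so

$$z^TU(B,A,s)z=\min_{t\in\mathbb R}\,(z-ts)^TB(z-ts)+\frac{(s^TAz)^2}{s^TAs}. \tag{14}$$

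Taking $t=0$ and applying the Cauchy–Schwarz inequality to the last term gives $U(B,A,s)\preceq B+A\preceq(l+2)\,bI$. Next, $B\succeq\theta A$ with $\theta=\kappa^{-l-1}\le1$. Comparing (14) term by term with the same identity for $B=A$, we find

$$U(B,A,s)\succeq\theta\,U(A,A,s)=\theta A\succeq a\kappa^{-l-1}I .$$

This proves (13) for $l+1$. Hence (10) holds with $\lambda=a\kappa^{-m}$ and $\Lambda=(m+1)b$, and (12) gives the stated factor. $\square$

## 5 Conclusion

We have proved the convergence theorem of [1] under its original hypotheses without estimating the effect of any update. The Hessian approximations are uniformly well conditioned because they arise from a compact set of data through a bounded number of continuous operations, each of which preserves positive definiteness. The tensor modification enters only through the bounds $\eta\le\beta_k\le3$, which follow from the safeguard and from convexity.

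## References

1. Biglari, F., Ebadian, A.: Limited memory BFGS method based on a high-order tensor model. Comput. Optim. Appl. **60**, 413–422 (2015)
2. Fletcher, R.: A new approach to variable metric algorithms. Comput. J. **13**(3), 317–322 (1970)
3. Gower, R.M., Goldfarb, D., Richtárik, P.: Stochastic block BFGS: squeezing more curvature out of data. arXiv:1603.09649 (2016)
4. Li, D.: Two-sided L-BFGS: safeguarded quasi-Newton optimization with convergence rates for ill-conditioned problems. arXiv:2612.36017 (2026)
5. Liu, D.C., Nocedal, J.: On the limited memory BFGS method for large scale optimization. Math. Program. **45**, 503–528 (1989)
6. Mannel, F., Aggrawal, H.O., Modersitzki, J.: A structured L-BFGS method and its application to inverse problems. arXiv:2310.07296 (2023, revised 2024)
7. Nocedal, J., Wright, S.J.: Numerical Optimization, 2nd edn. Springer, New York (2006)
8. Polyak, B.T.: Gradient methods for the minimisation of functionals. USSR Comput. Math. Math. Phys. **3**(4), 864–878 (1963)
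9. Rodomanov, A., Nesterov, Y.: Rates of superlinear convergence for classical quasi-Newton methods. Math. Program. **194**, 159–190 (2022)
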